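# Short Proofs for the Private Generative Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private report of statistical uncertainty rests on guarantees that its users should be able to verify. Sohn and Ročková (2026) support their Private Generative Bayesian Bootstrap with three theorems, on privacy, on convergence, and on the distortion caused by blocking. We give short, self-contained proofs of all three. Privacy follows from one Gaussian moment bound and a truncated Chernoff argument, with no expansion of a Rényi divergence and no loss in the leading constant. The other two theorems follow from a deterministic inequality for weighted minimizers, combined in one case with the usual descent recursion and in the other with a Dirichlet integration by parts. Several hypotheses turn out to be unnecessary, and the Wasserstein comparison becomes two-sided.

## 1 Introduction

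Differential privacy (DP) limits what a statistical release can reveal about one record (Dwork et al., 2006). The requirement is costly for uncertainty quantification, since every new bootstrap draw ordinarily returns to the data. Sohn and Ročková (2026), henceforth SR, avoid this cost by training a generator of Bayesian bootstrap draws (Rubin, 1981) once, with noisy gradients and with one Dirichlet weight for each block of records. Their leading result, Theorem 2.1, calibrates the noise needed for privacy. Their Theorems 3.1 and 4.1 bound the errors due to training and to blocking. We know of no proofs of these results other than the original ones.

Noisy gradient methods are usually analyzed by bounding the moment generating function of the privacy loss (Abadi et al., 2016; Wang et al., 2019; see Steinke, 2022, for a survey). Under subsampling, this leads to a series in the sampling rate whose higher terms must be controlled. SR import such an expansion from Birrell et al. (2024), integrate it against the Dirichlet law, and estimate its coefficients and remainder. Their statistical theorems use thirteen further lemmas, a matrix Bernstein inequality, and a Berry–Esseen theorem.

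Our contribution is to remove this machinery, in three ways. First, we discard the rare steps whose likelihood ratio is large *before* applying Chernoff's bound. A quadratic Taylor bound then suffices, and no series appears (Section 2). Second, we expand every weighted minimizer around the population minimizer. The block scores are then independent, so no moments of the random partition are needed (Sections 3 and 4). Third, an exact identity for Dirichlet weights reduces the normal approximation to the variance of a weighted sum of independent variables (Section 4).

The ingredients have their own history. Deducing privacy from a tail bound on the privacy loss is standard (Dwork et al., 2010), and the truncation is that of Fuk and Nagaev (1971). Wang et al. (2019) used absolute moments of likelihood ratios to study subsampling. Our treatment of minimizers is in the spirit of Hjort and Pollard (1993) and Kuchibhotla (2018). The normal approximation uses a Stein kernel (Stein, 1986, Lecture VI), a device applied to bootstrap multipliers by Chernozhukov et al. (2022). The Dirichlet identity is a case of the Stein characterization used by Gan et al. (2017). For convergence we keep SR's outline and the recursion of Karimi et al. (2016).

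None of these works is invoked in a proof. Our theorems carry the same numbers as those of SR, and the Supplementary Material (SM) contains the complete arguments.

## 2 The Private Generative Bayesian Bootstrap

### 2.1 Differential Privacy

Two databases of size $n$ are neighbors if one arises from the other by replacing a record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(A)\le e^\epsilon Q(A)+\delta$ for every event $A$. This inequality is preserved by data-independent processing and by averaging over data-independent randomness.

### 2.2 Blocking and Noisy Training

For records $\mathbf X_n=(X_1,\dots,X_n)$, a loss $l$, and a probability vector $\mathbf w$, put
$$L(\theta;\mathbf w)=\sum_{i=1}^n w_i\,l(\theta,X_i).$$
Let $\theta^\star(\mathbf w)$ be any measurable choice of minimizer over $\Theta\subset\mathbb R^{d_\theta}$. The ordinary Bayesian bootstrap takes $\mathbf w\sim\mathrm{Dirichlet}(\mathbf 1_n)$.

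For the blocked bootstrap, a uniform random partition $\pi$ divides the records into blocks $I_1,\dots,I_S$ of size $n_S=n/S$. The weights are $\bar w_i=u_{\pi(i)}/n_S$ with $\mathbf u\sim\mathrm{Dirichlet}(\gamma\mathbf 1_S)$, where $\mathbf X_n,\pi,\mathbf u$ are independent. We write
$$\kappa=\mathbb E u_1^2=\frac{\gamma+1}{S(S\gamma+1)}.$$

A generator $G_\phi(\mathbf u)$ with parameter Jacobian $J_\phi(\mathbf u)$ is trained from a data-independent start $\phi^{(0)}$ by
$$
\phi^{(t+1)}=\phi^{(t)}-\frac{\eta}{K}\sum_{k=1}^K J_{\phi^{(t)}}(\mathbf u_t^{(k)})^\top
\Big(\sum_{i\in B_t^{(k)}}\bar w_{i,t}^{(k)}\,\nabla l\big(G_{\phi^{(t)}}(\mathbf u_t^{(k)}),X_i\big)+Z_t^{(k)}\Big).\tag{1}
$$
Each pair $(t,k)$ uses fresh Dirichlet weights, fresh noise $Z_t^{(k)}\sim N(0,\sigma^2\mathbf I)$, and a fresh batch containing each record independently with probability $q\in(0,1)$.

### 2.3 Certified Privacy

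Suppose $\sup_{g,x}\|\nabla l(g,x)\|\le C$. For $\epsilon>0$ and $\delta\in(0,1)$, set
$$\Lambda=\log(1/\delta),\qquad \nu=\frac{C}{\sigma n_S},\qquad \rho=2TKq^2\kappa\nu^2 .$$
We state the noise calibration first, and then the finite bound behind it.

**Theorem 2.1.** *For every $\zeta\in(0,1]$ and $M\ge1$ there is $\nu_0>0$, depending on $(\zeta,M)$ only, with the following property. If*
$$\frac{q\Lambda}{\epsilon}\le M,\qquad \rho\le\Lambda,\qquad \nu\sqrt{1+\Lambda}\le\nu_0,\tag{2}$$
*then $(\phi^{(1)},\dots,\phi^{(T)})$, and hence $G_{\phi^{(T)}}$, is $(\epsilon,\delta)$-DP whenever*
$$\epsilon\ge(1+\zeta)\big(\rho+2\sqrt{\rho\Lambda}\big).\tag{3}$$
*In particular, under (2) with $\zeta=1/6$, it suffices that*
$$\sigma\ge 5\,\frac{Cq}{n_S}\,\frac{\sqrt{TK\kappa\log(1/\delta)}}{\epsilon}.\tag{4}$$

SR fix a target $\delta$ and obtain (4), with an unspecified constant, under four conditions:
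$$\frac{q\Lambda}{(1-q)\epsilon}=O(1),\qquad\rho\le\Lambda,\qquad\nu=o(1),\qquad \Lambda\ll TK\kappa.$$
The first three give (2), so Theorem 2.1 contains their theorem and does not need the fourth. As $\zeta\downarrow0$, (3) recovers the leading expression $\rho+2\sqrt{\rho\Lambda}$ in their proof.

**Remark 2.1.** Condition (2) also allows $\delta$ to vanish, as long as $\nu^2\log(1/\delta)$ stays small. SM S1.2 shows that $\delta$ cannot be allowed to vanish at an arbitrary rate.

**Proposition 2.1.** *Let $k_p=(\sqrt{p-1}+2p\nu)e^{2p\nu^2}$. For all real $\lambda\ge1$, $p\ge2$ and $\tau\in(0,1]$, the iterates $(\phi^{(1)},\dots,\phi^{(T)})$ are $(\epsilon,\delta_\star)$-DP with*
$$\delta_\star=\exp\big\{-\lambda\epsilon+\lambda(\lambda+1)e^{\tau}k_2^2\rho\big\}+2TK\kappa\Big(\frac{2q\nu\lambda k_p}{\tau}\Big)^p.\tag{5}$$

The first term is a Chernoff bound and the second is the price of truncation. The weights enter only through $0\le u_s\le1$ and $\mathbb Eu_s^2=\kappa$.

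## 3 Convergence Analysis

The statistical results use the assumptions of SR.

- **(A1)** The records are i.i.d. and take values in a compact set $\mathcal X$.
- **(A2)** $\Theta$ is compact and convex, and $\mathbb E\,l(\theta,X)$ has a unique minimizer $\theta_\infty^\star$, which is interior.
- **(A3)** $l$ is $C^3$ near $\Theta\times\mathcal X$, with bounded derivatives through order three.
- **(A4)** Each $l(\cdot,x)$ is convex.
- **(A5)** $H_\infty=\mathbb E\nabla^2l(\theta^\star_\infty,X)\succeq\mu_\infty\mathbf I$ with $\mu_\infty>0$.

From now on $\gamma\ge\underline\gamma>0$. Constants hidden in $\lesssim$ depend only on $\underline\gamma$ and the model in (A1–5).

Given $(\mathbf X_n,\pi)$, the training objective is $\mathcal L(\phi)=\mathbb E_{\mathbf u}L(G_\phi(\mathbf u);\bar{\mathbf w})$. Let $\Phi$ be a closed convex set on which $G_\phi(\mathbf u)\in\Theta$, $\|J_\phi(\mathbf u)\|_{\rm op}\le\beta_1$, and $\nabla\mathcal L$ is $M_{\mathcal L}$-Lipschitz. SR work with a norm-bounded network class having these properties, but $\Phi$ need not be bounded here. Define
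$$\mathcal L^\star=\inf_\Phi\mathcal L,\qquad\Delta_0=\mathbb E[\mathcal L(\phi^{(0)})-\mathcal L^\star],\qquad \varepsilon_{\rm app}=\mathbb E[\mathcal L^\star-L(\theta^\star(\bar{\mathbf w});\bar{\mathbf w})].$$

**Theorem 3.1.** *Assume (A1–5). As in SR, suppose that all iterates lie in $\Phi$ and that, for some $\mu_{\mathcal L}>0$ and every $(\mathbf X_n,\pi)$,*
$$\|\nabla\mathcal L\|^2\ge2\mu_{\mathcal L}(\mathcal L-\mathcal L^\star)\quad\text{on }\Phi.\tag{6}$$
*If $0<\eta\le1/(qM_{\mathcal L})$, then for a fresh draw $\mathbf u$,*
$$\mathbb E\|G_{\phi^{(T)}}(\mathbf u)-\theta^\star(\bar{\mathbf w})\|^2\lesssim(1-\eta q\mu_{\mathcal L})^T\Delta_0+\frac{M_{\mathcal L}\eta}{q\mu_{\mathcal L}}\Pi_{\rm total}+\varepsilon_{\rm app}+n^{-2},$$
*where*
$$\Pi_{\rm total}=\frac{\beta_1^2}{K}\Big\{\frac{C^2q(1-q)(\gamma+1)S}{n(S\gamma+1)}+q^2C^2+d_\theta\sigma^2\Big\}.$$

This is the bound of SR, term for term. All three parts of $\Pi_{\rm total}$ come from a single second moment.

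## 4 Posterior Analysis of Blocking

Fix a unit vector $\mathbf c$, and suppose that
$$v=\mathbb E\big(\mathbf c^\top H_\infty^{-1}\nabla l(\theta_\infty^\star,X)\big)^2>0.$$
Let $\theta_0^\star=\theta^\star(\mathbf 1_n/n)$. Denote by $P_{\rm Block}$ the law of $\sqrt n\,\mathbf c^\top(\theta^\star(\bar{\mathbf w})-\theta_0^\star)$ given $(\mathbf X_n,\pi)$, and by $P_{\rm Dir}$ its counterpart for the ordinary Bayesian bootstrap. Put
$$R=\frac{(S-1)(n+1)}{(S\gamma+1)(n-1)}.$$

**Theorem 4.1.** *Under (A1–5), for all $n\ge2$, all block counts $S$ and all $\gamma\ge\underline\gamma$,*
$$\Big|\,\mathbb E\,W_1(P_{\rm Block},P_{\rm Dir})-b_v\,|1-\sqrt R|\,\Big|\lesssim(S\gamma+1)^{-1/2}+n^{-1/2}.$$
*Here $b_v=\mathbb E|N(0,v)|$, and the constant may also depend on $v$.*

The upper half of this estimate gives the theorem of SR,
$$\mathbb E\,W_1(P_{\rm Block},P_{\rm Dir})\lesssim(S\gamma+1)^{-1/2}+n^{-1/2}+|1-\sqrt R|,$$
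without their conditions $S\ge3$, $S\gamma\ge3$ and $\gamma\le\overline\gamma$. The lower half shows that the last term cannot be dropped. That term vanishes at their calibration $\gamma^\star=\{S(n+1)-2n\}/\{S(n-1)\}$.

## 5 Discussion

The three theorems rest on four elementary lemmas, of which privacy needs only one. Proposition 2.1 is designed to make the noise calibration easy to verify. We do not claim that it is numerically tighter than the series accountant in Proposition 2.2 of SR, which we neither use nor rederive.

---

# Supplementary Material

## S1 Further Discussion

### S1.1 Comparison with the Existing Proofs

| Task | In SR | Here |
|---|---|---|
| Privacy of one step | Theorem C.9 of Birrell et al., Beta-moment series, Stirling-number cancellations, remainder estimates | One Gaussian shift (Lemma S4) and two scalar inequalities |
| Control of minimizers | Covering net, Hoeffding and matrix Bernstein inequalities, nested good events | A deterministic inequality (Lemma S1) |
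| Random partition | Sampling without replacement, covariances of pair indicators, a maximal inequality | Moments of independent sums (Lemma S2) |
| Normal approximation | Berry–Esseen theorem, random normalizer, variance floor, variance fluctuation | Integration by parts (Lemma S3) |

### S1.2 A Vanishing Target $\delta$

This example justifies Remark 2.1 and is not used elsewhere. Let $\Lambda\to\infty$ and take
$$n=S=K=d_\theta=C=\epsilon=1,\qquad q=\Lambda^{-1},\qquad\nu=\Lambda^{-1/4},\qquad T=\lceil\Lambda^{5/4}\rceil.$$
Then $\rho\Lambda\to0$. The four conditions of SR hold, and so eventually does (4) with any constant.

Let $l(g,x)=1+xg$ on $[-1,1]\times[0,1]$, let $\phi^{(0)}=0$, and let $G_\phi(u)=h(\phi u)$. Here $h:\mathbb R\to[-1,1]$ is smooth, $h'(0)=1$, and $h'=0$ outside $(-1,1)$. Then $\phi^{(1)}=-\eta Y$, where $Y=Ix+Z$ and $I\sim\mathrm{Bernoulli}(q)$. The iterates never move again if $|\eta Y|\ge1$. Letting $\eta\to\infty$, we see that privacy of $\phi^{(T)}$ for all step sizes forces privacy of $Y$.

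Put $z=\nu^{-1}\log(2e\Lambda)+\nu/2$. Above $z$, the $N(\nu,1)$ density is at least $2e\Lambda$ times the $N(0,1)$ density. Therefore
$$P_{x=1}(\nu Y>z)-e\,P_{x=0}(\nu Y>z)\ge\frac{\mathbb P\{N(\nu,1)>z\}}{2\Lambda}=\exp\{-O(\sqrt\Lambda\log^2\Lambda)\}.$$
This eventually exceeds $\delta=e^{-\Lambda}$, so privacy fails.

## S2 Proofs

### S2.1 Common Notation and Lemmas

Assume (A1–5). For a probability vector $\mathbf w$, define
$$g(\mathbf w)=\nabla L(\theta_\infty^\star;\mathbf w),\qquad B(\mathbf w)=\nabla^2L(\theta^\star_\infty;\mathbf w)-H_\infty,\qquad\chi(\mathbf w)=\|g(\mathbf w)\|+\|B(\mathbf w)\|_F.$$

**Lemma S1.** *For every database, every probability vector $\mathbf w$ and every $\theta\in\Theta$,*
$$\|\theta^\star(\mathbf w)-\theta_\infty^\star+H_\infty^{-1}g(\mathbf w)\|\lesssim\chi(\mathbf w)^2,\tag{S1}$$
$$\|\theta-\theta^\star(\mathbf w)\|^2\lesssim L(\theta;\mathbf w)-L(\theta^\star(\mathbf w);\mathbf w)+\chi(\mathbf w)^4.\tag{S2}$$

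*Proof.* Suppress $\mathbf w$. Let $D=\operatorname{diam}\Theta$, and let $K_3$ be a Lipschitz constant for all the maps $\nabla^2l(\cdot,x)$. Choose $r>0$ so that $2rK_3\le\mu_\infty/4$ and the closed ball of radius $2r$ about $\theta_\infty^\star$ is interior to $\Theta$. Set $c_0=\mu_\infty r/(4D)$.

The left sides of (S1) and (S2) are bounded by constants, so both claims hold when $\chi>\min(\mu_\infty/4,c_0r)$. Suppose otherwise. Then $\nabla^2L\succeq(\mu_\infty/2)\mathbf I$ on the ball, while $\nabla^2L\succeq0$ on $\Theta$. For $\|y-\theta_\infty^\star\|\le r$ and $\theta\in\Theta$, keeping only $t\le r/D$ in Taylor's formula gives
$$
\begin{aligned}
L(\theta)-L(y)-\nabla L(y)^\top(\theta-y)&=\int_0^1(1-t)\,(\theta-y)^\top\nabla^2L\big(y+t(\theta-y)\big)(\theta-y)\,dt\\
&\ge c_0\|\theta-y\|^2 .
\end{aligned}
$$
With $y=\theta_\infty^\star$ and $\theta=\theta^\star$, this shows that $\Delta=\theta^\star-\theta^\star_\infty$ satisfies $\|\Delta\|\le\chi/c_0\le r$. Hence $\theta^\star$ is interior and $\nabla L(\theta^\star)=0$. Taking $y=\theta^\star$ now proves (S2). Finally,
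$$0=\nabla L(\theta^\star)=g+H_\infty\Delta+B\Delta+O(\|\Delta\|^2)=g+H_\infty\Delta+O(\chi^2),$$
which proves (S1). ∎

**Lemma S2.** *Both $\mathbf w=\bar{\mathbf w}$ and $\mathbf w=\mathbf 1_n/n$ satisfy $\mathbb E\chi(\mathbf w)^4\lesssim n^{-2}$, and hence $\mathbb E\chi(\mathbf w)^2\lesssim n^{-1}$.*

*Proof.* For independent centered vectors with $\|\xi_i\|\le A$ and fixed scalars $a_i$,
$$\mathbb E\Big\|\sum_ia_i\xi_i\Big\|^4\le3A^4\Big(\sum_ia_i^2\Big)^2.\tag{S3}$$
Indeed, $\mathbb E[\langle\xi_i,\xi_j\rangle\langle\xi_k,\xi_m\rangle]$ vanishes unless the indices agree in pairs, and there are three pairings.

Since $\theta_\infty^\star$ is an interior minimizer, $\mathbb E\nabla l(\theta_\infty^\star,X)=0$. Thus, given $\mathbf w$, (S3) applies to both $g$ and $B$, and $\mathbb E\chi^4\lesssim\mathbb E\|\mathbf w\|^4$. For uniform weights $\|\mathbf w\|^4=n^{-2}$. For blocked weights, Jensen's inequality gives $(\sum_su_s^2)^2\le\sum_su_s^3$, so
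$$\mathbb E\|\bar{\mathbf w}\|^4\le\frac{S^3}{n^2}\,\frac{\gamma(\gamma+1)(\gamma+2)}{S\gamma(S\gamma+1)(S\gamma+2)}\le\frac{(1+2/\gamma)^2}{n^2}.\qquad∎$$

### S2.2 Proof of Theorem 4.1

**Lemma S3.** *Fix $y_1,\dots,y_S\in\mathbb R$ and $v>0$. For $\mathbf u\sim\mathrm{Dirichlet}(\gamma\mathbf 1_S)$, let*
$$W=\sqrt S\sum_s\Big(u_s-\frac1S\Big)y_s,\qquad V=\sum_su_sy_s^2-\Big(\sum_su_sy_s\Big)^2.$$
*Then $W_1\big(\mathrm{Law}(W),N(0,v/\gamma)\big)\le\mathbb E|V-v|/\sqrt{\gamma v}$.*

*Proof.* Write $u_s=\Gamma_s/\Gamma$ with independent $\Gamma_s\sim\mathrm{Gamma}(\gamma,1)$. Their sum $\Gamma$ has mean $S\gamma$ and is independent of $\mathbf u$. For $f\in C^1(\mathbb R)$, integration by parts in $\Gamma_s$ gives
$$\mathbb E[(\Gamma_s-\gamma)f(W)]=\mathbb E\big[\Gamma_s\,\partial_{\Gamma_s}f(W)\big]=\sqrt S\,\mathbb E\Big[u_s\Big(y_s-\sum_ju_jy_j\Big)f'(W)\Big].$$
The boundary terms vanish because $W$ is bounded. Multiply by $\sqrt S(y_s-S^{-1}\sum_jy_j)$ and sum over $s$. The result is $\mathbb E[\Gamma Wf(W)]=S\,\mathbb E[Vf'(W)]$, that is,
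$$\gamma\,\mathbb E[Wf(W)]=\mathbb E[Vf'(W)].\tag{S4}$$

Let $h$ be 1-Lipschitz, $b=\sqrt{v/\gamma}$, and $Z\sim N(0,1)$. Put $h_t(x)=\mathbb E\,h(x+b\sqrt{1-t}\,Z)$. For $0<t<1$ we have $\partial_th_t=-b^2h_t''/2$ and
$$|h_t''(x)|=\frac{|\mathbb E[Z\,h'(x+b\sqrt{1-t}\,Z)]|}{b\sqrt{1-t}}\le\frac1{b\sqrt{1-t}}.$$
The chain rule and (S4), with $f(x)=h_t'(\sqrt t\,x)$, give
$$\Big|\frac d{dt}\mathbb E\,h_t(\sqrt t\,W)\Big|=\frac1{2\gamma}\Big|\mathbb E\big[(V-v)h_t''(\sqrt t\,W)\big]\Big|\le\frac{\mathbb E|V-v|}{2\sqrt{\gamma v}\sqrt{1-t}}.$$
Integrating over $(0,1)$ bounds $|\mathbb Eh(W)-\mathbb Eh(bZ)|$. Take the supremum over $h$. ∎

*Proof of Theorem 4.1.* Form $W$ and $V$ from the block scores
$$y_s=-n_S^{-1/2}\sum_{i\in I_s}\mathbf c^\top H_\infty^{-1}\nabla l(\theta_\infty^\star,X_i).$$
Apply (S1) to $\bar{\mathbf w}$ and to $\mathbf 1_n/n$, and subtract. By Lemma S2,
$$\mathbb E\big|\sqrt n\,\mathbf c^\top(\theta^\star(\bar{\mathbf w})-\theta_0^\star)-W\big|\lesssim n^{-1/2}.$$

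Given $(\pi,\mathbf u)$, the $y_s$ are i.i.d. with mean zero and variance $v$, and (S3) gives $\mathbb Ey_s^4\lesssim1$. Put $m=\mathbb E\|\mathbf u\|^2=(\gamma+1)/(S\gamma+1)\le1$. Then
$$\mathbb E|V-v|\le\mathbb E\Big|\sum_su_s(y_s^2-v)\Big|+\mathbb E\Big(\sum_su_sy_s\Big)^2\le\sqrt{m\,\mathbb Ey_1^4}+mv\lesssim\sqrt m.$$
Now apply Lemma S3 given $(\mathbf X_n,\pi)$ and average. Since $m/\gamma\lesssim(S\gamma+1)^{-1}$,
$$\mathbb E\,W_1\big(P_{\rm Block},N(0,v/\gamma)\big)\lesssim(S\gamma+1)^{-1/2}+n^{-1/2}.$$
The ordinary bootstrap is the case $(S,\gamma)=(n,1)$, so $\mathbb E\,W_1(P_{\rm Dir},N(0,v))\lesssim n^{-1/2}$.

The distance between the two normal laws is exactly $b_v|1-\gamma^{-1/2}|$. The scaling coupling gives the upper bound, and the test function $|x|$ gives the lower bound. Finally, $\gamma R=(1-m)(1+\frac2{n-1})$, whence
$$|\gamma^{-1/2}-\sqrt R|\le\gamma^{-1/2}|1-\gamma R|\le\gamma^{-1/2}\Big(m+\frac2{n-1}\Big)\lesssim(S\gamma+1)^{-1/2}+n^{-1}.$$
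The triangle inequality finishes the proof. ∎

### S2.3 Proof of Proposition 2.1

For $Z\sim N(0,\mathbf I)$, let $E_a=\exp(a^\top Z-\|a\|^2/2)$ and $f_a=1-q+qE_a$. Thus $f_a$ is the density of $(1-q)N(0,\mathbf I)+qN(a,\mathbf I)$ with respect to $N(0,\mathbf I)$.

**Lemma S4.** *If $\|a\|,\|b\|\le t\le\nu$ and $p\ge2$, then*
$$\mathbb E\big[f_b\,|f_a/f_b-1|^p\big]\le(2qtk_p)^p.$$

*Proof.* The weighted AM–GM inequality gives $f_b\ge E_b^q$. With $c=b+r(a-b)$,
$$f_a-f_b=q\int_0^1(a-b)^\top(Z-c)\,E_c\,dr.$$
By Jensen's inequality, the expectation in the lemma is at most
$$q^p\sup_{\|c\|\le t}\mathbb E\big[|(a-b)^\top(Z-c)|^p\,E_c^p\,E_b^{-q(p-1)}\big].$$
Put $z=pc-q(p-1)b$, so that $\|z\|\le(2p-1)t$ and $\|z-c\|\le2pt$. Then
$$E_c^pE_b^{-q(p-1)}=E_z\exp\tfrac12\big\{\|z\|^2-p\|c\|^2+q(p-1)\|b\|^2\big\}\le E_z\,e^{2p^2t^2}.$$
The factor $E_z$ shifts $Z$ to $Z+z$. A standard normal scalar $\xi$ has $\|\xi\|_p\le\sqrt{p-1}$, because $\mathbb E|\xi|^p=(p-1)\mathbb E|\xi|^{p-2}\le(p-1)\|\xi\|_p^{p-2}$. Hence
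$$\|(a-b)^\top(Z+z-c)\|_p\le2t\big(\sqrt{p-1}+2pt\big),$$
and the lemma follows from $t\le\nu$. ∎

*Proof of Proposition 2.1.*

**Step 1: the transcript.** Fix two neighbors, and condition on $\pi$ and $\phi^{(0)}$. Number the pairs $(t,k)$ by $j=1,\dots,N=TK$ in order of execution. At step $j$, reveal the Dirichlet weights, then the sampling indicators of the unchanged records, and then the noisy sum in parentheses in (1). The iterates are a function of this transcript, so it suffices to compare its two laws $P$ and $Q$.

The weights and indicators are independent of earlier steps and have the same law under $P$ and $Q$. Condition on them and on the earlier steps. Subtract the contribution of the unchanged records from the noisy sum and divide by $\sigma$. The result has density $f_a$ under $P$ and $f_b$ under $Q$, where $\|a\|,\|b\|\le\nu U_j$ and $U_j$ is the Dirichlet weight of the block containing the changed record. Thus $dP/dQ=\prod_jR_j$, where $R_j$ is the ratio $f_a/f_b$ at step $j$.

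**Step 2: truncation.** Let $x_0=1+\tau/\lambda$. For all $x\ge0$,
$$x^{\lambda+1}\mathbf 1\{x\le x_0\}\le1+(\lambda+1)(x-1)+\tfrac12\lambda(\lambda+1)e^\tau(x-1)^2,$$
$$x\,\mathbf 1\{x>x_0\}\le2\big(\lambda|x-1|/\tau\big)^p.$$
The first inequality follows from Taylor's theorem for $x\le x_0$, since $x_0^{\lambda-1}\le e^\tau$, and its right side is positive for $x>x_0$. For the second, $y=\lambda(x-1)/\tau>1$ implies $x\le1+y\le2y^p$.

Substitute $x=f_a/f_b$, multiply by $f_b$, and integrate over $Z$. The linear term vanishes, and Lemma S4 applies with $t=\nu U_j$. Averaging over the weights and indicators, with $\mathbb EU_j^p\le\mathbb EU_j^2=\kappa$, yields
$$\mathbb E_P\big[R_j^\lambda\mathbf 1\{R_j\le x_0\}\,\big|\,\text{earlier steps}\big]\le1+\lambda(\lambda+1)e^\tau k_2^2\rho/N,$$
$$P(R_j>x_0)\le2\kappa\,(2q\nu\lambda k_p/\tau)^p.$$

**Step 3: composition.** By Markov's inequality, a union bound and successive conditioning,
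$$P\Big(\frac{dP}{dQ}>e^\epsilon\Big)\le e^{-\lambda\epsilon}\,\mathbb E_P\prod_jR_j^\lambda\mathbf 1\{R_j\le x_0\}+\sum_jP(R_j>x_0)\le\delta_\star.$$
Splitting any event $A$ according to whether $dP/dQ\le e^\epsilon$ gives $P(A)\le e^\epsilon Q(A)+\delta_\star$. ∎

### S2.4 Proof of Theorem 2.1

In (5), choose
$$\tau=\zeta/2,\qquad p=\Lambda+3,\qquad\lambda=\min\big\{\sqrt{\Lambda/\rho},\ \max(1,6\Lambda/\epsilon)\big\}.$$
By (2), we have $\lambda\ge1$, $\lambda^2\rho\le\Lambda$ and $q\lambda\le6M$. Moreover,
$$\lambda\epsilon\ge(1+\zeta)\{\Lambda+\lambda(\lambda+1)\rho\}.$$
If $\lambda=\sqrt{\Lambda/\rho}$, this is (3). Otherwise the left side is at least $6\Lambda$ and the expression in braces is at most $3\Lambda$. Since $e^{\zeta/2}<1+\zeta$ and $k_2\to1$ as $\nu\to0$, a small $\nu_0$ ensures $e^\tau k_2^2\le1+\zeta$. The first term of (5) is then at most $e^{-(1+\zeta)\Lambda}$.

For the second term, take $3\nu_0^2\le1$. Then $p\nu^2\le3\nu_0^2\le1$, so $k_p\le3e^2\sqrt p$. Writing $\omega=2q\nu\lambda k_p/\tau$, we obtain, with absolute constants,
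$$\omega=O(M\nu_0/\zeta),\qquad 2TK\kappa\,\omega^2=4\lambda^2\rho\,k_p^2/\tau^2=O(\Lambda p/\zeta^2).$$
For small $\nu_0$ we have $\omega\le e^{-3}$. Since $p\le3e^\Lambda$, it follows that $p\,\omega^\Lambda\le3e^{-2\Lambda}$. The second term of (5) is therefore
$$2TK\kappa\,\omega^{\Lambda+3}=O\big(M\nu_0\zeta^{-3}\Lambda e^{-2\Lambda}\big),$$
which is at most $\zeta\Lambda e^{-2\Lambda}$ once $\nu_0=\nu_0(\zeta,M)$ is small enough. Altogether,
$$\delta_\star\le(1+\zeta\Lambda)e^{-(1+\zeta)\Lambda}\le e^{-\Lambda}=\delta.$$

Finally, (4) says that $\sqrt{\rho\Lambda}\le\sqrt2\,\epsilon/5$. Together with $\rho\le\Lambda$, this gives $\frac76(\rho+2\sqrt{\rho\Lambda})\le\frac{7\sqrt2}{10}\epsilon<\epsilon$, which is (3) with $\zeta=1/6$. ∎

### S2.5 Proof of Theorem 3.1

Given the data, the partition and the past, the $K$ summands in (1) are i.i.d. with mean $q\nabla\mathcal L(\phi^{(t)})$. Given also the weights, the vector in parentheses has mean of norm at most $qC$ and total variance at most $q(1-q)C^2\|\bar{\mathbf w}\|^2+d_\theta\sigma^2$. Since
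$$\mathbb E\|\bar{\mathbf w}\|^2=\frac{(\gamma+1)S}{n(S\gamma+1)},$$
each summand has second moment at most $K\Pi_{\rm total}$. Their average thus has total variance at most $\Pi_{\rm total}$.

Put $a_t=\mathbb E[\mathcal L(\phi^{(t)})-\mathcal L^\star]$. Smoothness, $\eta qM_{\mathcal L}\le1$ and (6) give
$$a_{t+1}\le a_t-\frac{\eta q}2\,\mathbb E\|\nabla\mathcal L(\phi^{(t)})\|^2+\frac{M_{\mathcal L}\eta^2}2\Pi_{\rm total}\le(1-\eta q\mu_{\mathcal L})a_t+\frac{M_{\mathcal L}\eta^2}2\Pi_{\rm total}.$$
If $\eta q\mu_{\mathcal L}\le1$, iteration yields
$$a_T\le(1-\eta q\mu_{\mathcal L})^T\Delta_0+\frac{M_{\mathcal L}\eta}{2q\mu_{\mathcal L}}\Pi_{\rm total}.\tag{S5}$$
If $\eta q\mu_{\mathcal L}>1$, apply the same descent inequality to the conditional mean of $\phi^{(t+1)}$, which lies in $\Phi$ by convexity. It gives $0\le(1-\eta q\mu_{\mathcal L})a_t$, so every $a_t$ is zero and (S5) holds again.

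Now take $\theta=G_{\phi^{(T)}}(\mathbf u)$ and $\mathbf w=\bar{\mathbf w}$ in (S2), and average. By Lemma S2,
$$\mathbb E\|G_{\phi^{(T)}}(\mathbf u)-\theta^\star(\bar{\mathbf w})\|^2\lesssim a_T+\varepsilon_{\rm app}+n^{-2}.$$
Inserting (S5) completes the proof. ∎
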